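# A short proof of exact emergent state designs in the self-dual kicked Ising chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho and Choi proved that local measurements on a self-dual kicked Ising chain generate Haar-random states. In their setting an open chain starts polarized along $x$ and evolves for $t\ge N_A$ periods, with longitudinal field $g\notin\mathbb Z\pi/8$. All qubits except the first $N_A$ are then measured along $z$, and the number of measured qubits tends to infinity. We give a short, elementary proof of this theorem that needs no replicated transfer matrix, Schur–Weyl duality, series expansion or number theory. Its main step strips one qubit at a time from the dual Floquet operator, so that a single two-qubit calculation settles the whole chain. A separate calculation extends the theorem to odd multiples of $\pi/8$. In this setting the theorem therefore holds exactly when $g\notin\mathbb Z\pi/4$.

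---

*Introduction.* Thermalization describes the average state of a small subsystem when its surroundings are ignored. If the surroundings are measured instead, each outcome leaves the subsystem in a pure state, and one can ask for the whole distribution of these states. Refs. [1,2] introduced this *projected ensemble* and gave evidence that chaotic dynamics at infinite temperature makes it uniform over Hilbert space.

Ho and Choi [3] proved this for the self-dual kicked Ising chain. Space-time duality [4,5] turns the measurement record into a random product of two unitaries, and they showed that this product equidistributes. Their argument has three technical parts:

1. A spectral analysis of replicated transfer maps, together with Schur–Weyl duality, gives convergence of polynomial moments. A power series then handles the normalization of the projected states.
2. Two inductions along the chain construct one-qubit gates and entangling gates.
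3. Two arithmetic lemmas, based on the irreducibility of cyclotomic polynomials, show that a certain rotation angle is an irrational multiple of $\pi$.

Later work has mainly widened the setting. Claeys and Lamacraft [6] treat other dual-unitary circuits by replicas, under a numerically supported assumption on the leading eigenspace. Ippoliti and Ho [7] prove a result for almost all dual-unitary circuits, which does not decide a specified model. Arvind and Hunter-Jones [8] obtain finite-bath bounds under three quantitative assumptions. A recent extension to Kraus operators of the kicked Ising chain [9] follows the method of Ref. [3] and keeps the condition $g\notin\mathbb Z\pi/8$.

Here we keep Ho and Choi's reduction to a random product and replace all three technical parts:

1. We average continuous functions directly, using the parallelogram law. The normalization then needs no separate treatment.
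2. We run one induction on the Floquet operator itself. Removing its last qubit returns the same problem on a shorter chain.
3. We replace the arithmetic by a nearest-point argument on the Bloch sphere, which treats rational and irrational angles alike.

Beyond basic facts about Haar measure, we quote only the Arzelà–Ascoli theorem and the universality of one-qubit gates together with CNOT [10]. We also settle the odd multiples of $\pi/8$. Ref. [3] gave numerical evidence for these, and we know of no earlier proof.

*Projected ensembles and state designs.* Split $N$ qubits in a state $|\Psi\rangle$ into parts $A$ and $B$, of sizes $N_A\ge1$ and $N_B$. Measuring $B$ in the computational basis gives the outcome $z_B$ with probability $p(z_B)=\langle\tilde\psi(z_B)|\tilde\psi(z_B)\rangle$, where
$$|\tilde\psi(z_B)\rangle=(\mathbb I_A\otimes\langle z_B|)|\Psi\rangle .$$
Write $|\psi(z_B)\rangle$ for the normalized vector, omitting outcomes of probability zero. The $k$-th moments of the projected ensemble $\mathcal E$ and of the uniform ensemble on $A$ are
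$$\rho^{(k)}_{\mathcal E}=\sum_{z_B}p(z_B)\big(|\psi(z_B)\rangle\langle\psi(z_B)|\big)^{\otimes k},\qquad \rho^{(k)}_{\rm Haar}=\int d\psi\,\big(|\psi\rangle\langle\psi|\big)^{\otimes k}.$$
An ensemble for which these agree at every $k$ is an exact state design.

*Model and results.* Let $X_j,Y_j,Z_j$ be the Pauli matrices and $\mathsf H_j$ the Hadamard gate on qubit $j$. The symbol $\simeq$ means equality up to a global phase. The model of Ref. [3] is
$$U_F=e^{-i\frac\pi4\sum_jY_j}\,e^{-iH_{\rm Ising}},\qquad H_{\rm Ising}=\frac\pi4\sum_{j=1}^{N-1}Z_jZ_{j+1}+g\sum_{j=1}^NZ_j+\frac\pi4(Z_1+Z_N).$$
We take $|\Psi\rangle=U_F^t|+\rangle^{\otimes N}$ and let $A$ be the first $N_A$ qubits.

**Theorem 1 (Ho and Choi).** *Fix $t\ge N_A$ and $g\notin\mathbb Z\pi/8$. Then $\rho^{(k)}_{\mathcal E}\to\rho^{(k)}_{\rm Haar}$ as $N_B\to\infty$, for every $k\ge1$.*

The proof writes the moment as an average over products of two unitaries, replaces that average by a Haar integral, and evaluates the integral by symmetry.

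*Proof.* On a *dual chain* of $t$ qubits, define
$$U=\mathsf H^{\otimes t}\,e^{-ig\sum_{j=1}^tZ_j}\prod_{j=1}^{t-1}{\rm CZ}_{j,j+1},\qquad U(0)=U,\qquad U(1)=UZ_t=X_tU, \tag{1}$$
where ${\rm CZ}={\rm diag}(1,1,1,-1)$. For a bit string $z$ of length $n$, put $\mathcal U(z)=U(z_1)\cdots U(z_n)$. Reading the circuit sideways (Sec. I below) gives
$$|\tilde\psi(z_B)\rangle\simeq2^{(t-N)/2}\,W\,\mathcal U(z_B)|+\rangle^{\otimes t},\qquad W=\sum_{x\in\{0,1\}^{N_A}}|x\rangle\,\langle0|^{\otimes t}\,\mathcal U(x). \tag{2}$$
For $t\ge N_A$ we have $WW^\dagger=\mathbb I_A$ (Sec. II).

For a unitary $V$ on the dual chain, let $|w\rangle=WV|+\rangle^{\otimes t}$ and
$$F(V)=2^{t-N_A}\frac{(|w\rangle\langle w|)^{\otimes k}}{\langle w|w\rangle^{k-1}},$$
with $F(V)=0$ if $w=0$. This function ignores the phase of $V$. It is continuous even where $w=0$, because its trace norm is $2^{t-N_A}\langle w|w\rangle$. By Eq. (2) and Theorem 2 below, applied to each matrix element,
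$$\rho^{(k)}_{\mathcal E}=2^{-N_B}\sum_{z_B}F(\mathcal U(z_B))\;\longrightarrow\;\rho:=\int dV\,F(V).$$

Let $u$ be a unitary on $A$. Since $WW^\dagger=\mathbb I_A$, the operator $\hat u=W^\dagger uW+\mathbb I-W^\dagger W$ is unitary and satisfies $W\hat u=uW$. The substitution $V\mapsto\hat uV$ therefore gives $\rho=u^{\otimes k}\rho\,u^{\dagger\otimes k}$.

As a limit of density matrices, $\rho$ has trace one, so it is a probabilistic mixture of operators $(|\psi\rangle\langle\psi|)^{\otimes k}$. Averaging over Haar-random $u$, as in Refs. [2,3], turns each of these into $\rho^{(k)}_{\rm Haar}$. Hence $\rho=\rho^{(k)}_{\rm Haar}$. ∎

*Statistics of the dual circuits.* The proof relied on the following statement.

**Theorem 2.** *Fix $t\ge1$ and $g\notin\mathbb Z\pi/8$. Let $f$ be a continuous function on the unitary group ${\rm U}(2^t)$ that is invariant under global phases. Then, with $dV$ the Haar probability measure,*
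$$\lim_{n\to\infty}2^{-n}\sum_{z\in\{0,1\}^n}f(\mathcal U(z))=\int dV\,f(V).$$

Taking for $f$ the matrix elements of $V^{\otimes k}\otimes V^{*\otimes k}$ recovers the unitary-design theorem of Ref. [3].

The proof is in Secs. III and IV. Averaging over one more outcome lowers the $L^2$ norm of a function unless that function is invariant under $X_t$. As a result, the common symmetries of the limiting functions form a closed group that contains $X_t$ and is preserved under conjugation by $U$. Stripping off qubits one at a time shows that this group contains every unitary.

The condition on $g$ is used only to produce the gates on a single qubit. A different argument for that one step gives the exact range of fields.

**Theorem 3.** *Theorems 1 and 2 hold for every $g\notin\mathbb Z\pi/4$. If $g\in\mathbb Z\pi/4$ and $t\ge N_A$ are fixed, the convergence in Theorem 1 fails for all sufficiently large $k$.*

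This is proved in Sec. V and is not needed for Theorem 1.

*Discussion.* Each hypothesis has one role. The condition $t\ge N_A$ makes the rows of $W$ orthonormal, and the condition on $g$ supplies arbitrary rotations of one qubit. The order $k$ enters only through the choice of the test function $F$. By Theorem 3, the only fields that obstruct an exact design in this setting are those at which the circuit is Clifford.

Our argument uses compactness and gives no rate of convergence in $N_B$. It would be interesting to know whether a quantitative version of the induction yields unconditional bounds for this model, of the kind studied in Ref. [8].

---

## Supplemental material

Section I derives Eq. (2), and Sec. II shows that $WW^\dagger=\mathbb I_A$. Section III proves Theorem 2, using two lemmas proved in Sec. IV. Section V proves Theorem 3.

### I. Details of the dual representation

This is the duality of Refs. [3–5], written in the matrix-product form of Ref. [11]. We have
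$$e^{-i\pi Y/4}=\mathsf HZ,\qquad {\rm CZ}_{j,j+1}\simeq e^{-i\frac\pi4(Z_jZ_{j+1}-Z_j-Z_{j+1})}. \tag{3}$$
The second identity gives $e^{-iH_{\rm Ising}}\simeq Z^{\otimes N}e^{-ig\sum_jZ_j}\prod_j{\rm CZ}_{j,j+1}$. By the first, $U_F$ is then, up to a phase, the operator $U$ of Eq. (1) on $N$ qubits.

For $z\in\{0,1\}^N$, consider the following sum over bits $s_{j\tau}$ on an $N\times t$ grid:
$$S(z)=\sum_s\ \prod_{j,\tau}e^{-ig(1-2s_{j\tau})}\prod_{\text{edges }\{v,v'\}}(-1)^{s_vs_{v'}}\prod_j(-1)^{z_js_{jt}}.$$
Insert a computational basis at every diagonal layer of each circuit below, and use $\langle s|\mathsf H|s'\rangle=(-1)^{ss'}/\sqrt2$. This gives
$$\langle z|U_F^t|+\rangle^{\otimes N}\simeq2^{-N(t+1)/2}S(z),\qquad \langle0|^{\otimes t}\,\mathcal U(z)|+\rangle^{\otimes t}=2^{-t(N+1)/2}S(z).$$
In the first formula the inserted strings are the slices of fixed $\tau$, and in the second they are the slices of fixed $j$. In both, the CZ gates supply the edges within a slice and the Hadamard gates supply the edges between slices. The omitted phase does not depend on $z$. Comparing the two formulas at $z=(x,z_B)$ gives Eq. (2).

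### II. Proof that $W$ has orthonormal rows

Let $t\ge N_A$. The entries of $WW^\dagger$ are $\langle0|^{\otimes t}\,\mathcal U(x)\mathcal U(x')^\dagger|0\rangle^{\otimes t}$, so the diagonal entries equal 1.

For $x\ne x'$, let $\ell$ be the last position at which the strings differ. The later factors cancel, and $U(x_\ell)U(x'_\ell)^\dagger=X_t$. Thus $\mathcal U(x)\mathcal U(x')^\dagger$ arises from $X_t$ by $\ell-1$ maps of the form
$$Q\mapsto X_t^{c}\,UQU^\dagger X_t^{c'},\qquad c,c'\in\{0,1\}.$$

Say that $Q$ has *type $j$* if it equals $X_j$ times an operator on the qubits after $j$. For $j\ge2$, each of these maps sends type $j$ to type $j-1$. Indeed, ${\rm CZ}_{j-1,j}$ attaches a factor $Z_{j-1}$, the Hadamard layer turns it into $X_{j-1}$, and every other change is confined to qubits $j,\dots,t$.

The final operator has type $t-\ell+1\ge1$. It flips a bit, so its expectation in $|0\rangle^{\otimes t}$ vanishes. ∎

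### III. Proof of Theorem 2 (Equidistribution of the dual circuits)

Given Lemma 1 below, this is an instance of the classical convergence theorem for random walks on compact groups [12]. Ho and Choi mention such a result [13] without using it. We give a direct proof, in which Eq. (4) plays the role of their norm argument for unimodular eigenoperators.

For a function $h$ on ${\rm U}(2^t)$, write $h_S(V)=h(SV)$, and define
$$(Th)(V)=\tfrac12\big[h(UV)+h(X_tUV)\big].$$
The average in Theorem 2 is $(T^nf)(\mathbb I)$. The map $T$ preserves Haar integrals. In the Haar $L^2$ norm, invariance of the measure and the parallelogram law give
$$\|Th\|^2=\|h\|^2-\tfrac14\|h-h_{X_t}\|^2. \tag{4}$$

Each $T^nf$ is an average of left translates of $f$, so the sequence is uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, every subsequence has a uniformly convergent subsequence. Let $\Omega$ be the set of all such limits. Then $T\Omega=\Omega$: if $T^{n_i}f\to h$, then $T^{n_i+1}f\to Th$, and any limit point of $T^{n_i-1}f$ is a preimage of $h$.

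The norms $\|T^nf\|$ are nonincreasing, so all members of $\Omega$ have the same norm. Equation (4) then forces $h_{X_t}=h$, and hence $Th=h_U$, for every $h\in\Omega$. In particular, $h\mapsto h_U$ is a bijection of $\Omega$.

Consider the closed group
$$G=\{S\in{\rm U}(2^t):\ h_S=h\text{ for all }h\in\Omega\}.$$
It contains $X_t$ and the global phases. It satisfies $UGU^\dagger=G$, because translation by $U$ permutes $\Omega$. By Lemma 1, $G={\rm U}(2^t)$.

Every $h\in\Omega$ is therefore constant. The constant is $\int f$, since $T$ preserves integrals. Thus $T^nf\to\int f$ uniformly. ∎

### IV. Proof of Lemmas

#### Lemma 1 (Stripping the dual chain)

**Lemma 1.** *Let $g\notin\mathbb Z\pi/8$. Let $G\subseteq{\rm U}(2^t)$ be a closed group that contains $X_t$ and the global phases and satisfies $UGU^\dagger=G$. Then $G={\rm U}(2^t)$.*

We start from the same few conjugates of the boundary Pauli operator as Ref. [3]. The difference is that we then shorten $U$ itself, so no operator has to be followed into the bulk.

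*Proof.* Set $Z_0=X_0=\mathbb I$, and define
$$E_j=e^{-i(\frac\pi4Z_{j-1}+g_j)Z_j},\qquad U_m=\mathsf H_1\cdots\mathsf H_m\,E_1\cdots E_m,$$
where $g_j=g-\pi/2$ for $j<t$ and $g_t=g-\pi/4$. No $g_j$ lies in $\mathbb Z\pi/8$, and $U_t\simeq U$ by Eq. (3).

We descend from $m=t$ with the hypothesis
$$X_m\in G,\qquad U_mGU_m^\dagger=G. \tag{5}$$

*The last qubit.* Since $X_mE_m=E_m^{-1}X_m$, we have
$$U_m^\dagger X_mU_m=Z_m,\qquad U_m^\dagger Z_mU_m=E_m^{-2}X_m=-Z_{m-1}\,e^{2ig_mZ_m}Y_m. \tag{6}$$
Both operators lie in $G$, and so does $Y_m\simeq X_mZ_m$. Hence $G$ contains
$$a=Z_{m-1}e^{2ig_mZ_m},\qquad b=U_maU_m^\dagger=X_{m-1}e^{2ig_mX_m}. \tag{7}$$
The formula for $b$ holds because $a$ is diagonal, so only the Hadamard gates affect it. By Lemma 2, $G$ contains every unitary on qubit $m$.

*The last bond.* Let $m\ge2$. By Eq. (6), $G$ contains
$$U_m^\dagger e^{i\frac\pi4Z_m}U_m=e^{-i\frac\pi4Z_{m-1}\tilde Y},\qquad \tilde Y=e^{ig_mZ_m}Y_me^{-ig_mZ_m}.$$
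A unitary on qubit $m$ conjugates $\tilde Y$ to $Z_m$. Thus $e^{-i\frac\pi4Z_{m-1}Z_m}\in G$, and so $E_m\in G$.

*Stripping both.* Since $\mathsf H_m$ and $E_m$ lie in $G$, conjugation by
$$U_{m-1}=\mathsf H_mU_mE_m^\dagger$$
preserves $G$. Also $X_{m-1}=b\,e^{-2ig_mX_m}\in G$. This is hypothesis (5) for $m-1$.

At the end of the descent, $G$ contains all one-qubit unitaries and all $E_m$. By Eq. (3) it contains CZ, and hence CNOT, on every neighboring pair. Three CNOTs make a swap, so it contains CNOT on every pair. Every unitary on $t$ qubits is a product of one-qubit unitaries and CNOTs [10]. ∎

#### Lemma 2 (Filling the Bloch sphere)

**Lemma 2.** *Let $X,Y,Z$ be the Pauli matrices of one qubit, let $P,P'$ be unitaries on the other qubits, and let $\gamma\notin\mathbb Z\pi/8$. Suppose a closed group $G$ of unitaries contains $X$, $Z$, $Pe^{2i\gamma Z}$, $P'e^{2i\gamma X}$ and the global phases. Then $G$ contains every unitary on that qubit.*

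The closest-pair step below adapts the classical proof of the crystallographic restriction [14]. Groups generated by rotations about perpendicular axes are studied in detail in Ref. [15].

*Proof.* The elements of $G$ that factor between the qubit and the rest act on its Bloch sphere by conjugation. They induce a compact group $K$ of rotations, which includes the rotations by $\pi$ and by $4\gamma$ about both $\hat x$ and $\hat z$.

Since $4\gamma\notin\mathbb Z\pi/2$, the additive group $\mathbb Z\pi+\mathbb Z\,4\gamma$ is either dense in $\mathbb R$ or equal to $\mathbb Z\pi/n$ with $n\ge3$. In either case it contains an angle $\alpha\in(0,\pi/3]$.

Let $\Sigma=K\hat z$, a compact orbit. For every $p\in\Sigma$, conjugation shows that $p\cdot\vec\sigma\in G$, where $\vec\sigma=(X,Y,Z)$, and that $K$ contains the rotation by $\alpha$ about $p$.

*The orbit is infinite.* Otherwise, choose a closest pair of distinct points $p,q\in\Sigma$, at angular distance $\delta$. Rotating $\hat z$ about $\hat x$ shows that $\delta\le\alpha$. Rotate $q$ about $p$ by $\alpha$ to get $q'\in\Sigma$. Then
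$$0<|q-q'|=2\sin(\alpha/2)\sin\delta\le\sin\delta<2\sin(\delta/2)=|p-q|,$$
a contradiction. So $\Sigma$ contains an accumulation point. Because $K$ acts transitively on $\Sigma$, every point of $\Sigma$ is one.

*The orbit is the whole sphere.* Suppose a unit vector $y$ is missing. Let $p\in\Sigma$ be nearest to $y$, at angular distance $r$. Then $0<r<\pi$, since $\Sigma$ has more than one point.

Choose $q\in\Sigma$ at a small angular distance $\delta>0$ from $p$. After rotating $q$ about $p$ by a multiple of $\alpha$, the arcs from $p$ to $q$ and from $p$ to $y$ meet at an angle $\phi\le\pi/6$. For sufficiently small $\delta$,
$$q\cdot y=\cos\delta\cos r+\sin\delta\sin r\cos\phi>\cos r.$$
So $q$ is nearer to $y$ than $p$ is, a contradiction.

Hence $G$ contains $p\cdot\vec\sigma$ for every unit vector $p$. The products $(p\cdot\vec\sigma)(q\cdot\vec\sigma)=p\cdot q+i(p\times q)\cdot\vec\sigma$ exhaust ${\rm SU}(2)$, and $G$ contains the phases. ∎

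This completes the proofs of Theorems 1 and 2.

### V. Proof of Theorem 3 (The exceptional fields)

*Odd multiples of $\pi/8$.* In this case every $g_m$ is also an odd multiple of $\pi/8$. The condition on $g$ was used only in the appeal to Lemma 2 after Eq. (7). It therefore suffices to show, under hypothesis (5), that $G$ contains all unitaries on qubit $m$. As in the usual universality proof for Clifford and $T$ gates [16], we exhibit an irrational rotation.

Drop the index $m$ on the Pauli matrices, and write $X'=X_{m-1}$ and $Z'=Z_{m-1}$. Both equal $\mathbb I$ when $m=1$. After multiplying by $Z$, $X$ and phases if necessary, we may take
$$a=Z'e^{i\pi Z/4},\qquad b=X'e^{i\pi X/4}.$$
Then $ba=X'Z'c$, where $c=\frac12(\mathbb I+iX+iY+iZ)$. Since $c^3=-\mathbb I$ and $(X'Z')^4=\mathbb I$, we get $c=-(ba)^4\in G$.

By Eq. (6), $U_m^\dagger XU_m=Z$ and
$$U_m^\dagger(Y+Z)U_m=-Z'\big[(\cos2g_m+\sin2g_m)X+(\cos2g_m-\sin2g_m)Y\big].$$
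The right side is $\pm\sqrt2Z'X$ or $\pm\sqrt2Z'Y$. Conjugation by $a$ fixes $Z'$ and makes a quarter turn about $\hat z$. Conjugating $U_m^\dagger cU_m$ by a suitable power of $a$ therefore gives
$$d=\tfrac12(\mathbb I+iZ+i\epsilon X)\in G,\qquad\epsilon=\sqrt2Z'.$$

The operator $\epsilon$ commutes with $X,Y,Z$ and has square 2. Multiplying out,
$$cd=-\tfrac{\epsilon}{4}(\mathbb I-iM),\qquad M=X+(\epsilon-1)Y+(\epsilon+1)Z,\qquad M^2=7\,\mathbb I.$$
Consequently $G$ contains
$$-(cd)^2=\tfrac14(3\,\mathbb I+iM)=e^{i\theta M/\sqrt7},\qquad\theta=\arccos\tfrac34 .$$
The ratio $\theta/\pi$ is irrational, since otherwise $e^{i\theta}+e^{-i\theta}=3/2$ would be an algebraic integer.

Because $G$ is closed, it contains $e^{isM}$ for all real $s$, and hence also $e^{isXMX}$. Now $M+XMX=2X$, so the Lie product formula gives
$$e^{2isX}=\lim_{n\to\infty}\big(e^{isM/n}e^{isXMX/n}\big)^n\in G.$$
Conjugation by $a$ gives all rotations about $\hat y$ as well. These two families generate ${\rm SU}(2)$, as required.

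*Multiples of $\pi/4$.* This is the Clifford obstruction noted in Ref. [6]. Both $U(0)$ and $U(1)$ are Clifford gates, and the $t$-qubit Clifford group has a finite number $C_t$ of elements up to phase. By Eq. (2), the projected ensemble contains at most $C_t$ distinct states, whatever the value of $N_B$. Thus $\rho^{(k)}_{\mathcal E}$ and all its limit points have rank at most $C_t$. The Haar moment has full rank on the symmetric subspace, whose dimension is $\binom{2^{N_A}+k-1}{k}\ge k+1$. Convergence to it therefore fails for every $k\ge C_t$. ∎
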